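\documentclass[11pt]{article}
\usepackage[a4paper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage[authoryear]{natbib}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\dif}{\mathrm d}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\one}{\mathbf 1}
\newcommand{\cG}{\mathcal G}
\newcommand{\cL}{\mathcal L}
\newcommand{\cS}{\mathcal S}
\newcommand{\cD}{\mathcal D}
\newcommand{\cW}{\mathcal W}

\title{\textbf{The Structure of Optimal Dividend and Liquidation Policies under Omega-Type Regulatory Termination}}
\author{Claude}
\date{Autonomous unpublished manuscript}

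\begin{document}
\maketitle

\begin{abstract}
We solve the joint dividend and voluntary liquidation problem of Xu, Li, Xu and Palmowski (2026), in which a spectrally negative L\'evy surplus is exposed to Omega-type termination below a solvency threshold. Those authors verify three single-barrier policies under conditions that must be checked on each candidate. We find an optimal policy under their standing assumptions alone. The dividend region has at most two components, and below the threshold the firm is liquidated on at most one interval. Above the threshold the liquidation set can be any compact set, but it is an interval when the marginal liquidation payoff is log-concave, and this condition is sharp. In that case, and also when the marginal payoff at the threshold is at most one, all boundaries follow in at most four steps from necessary and sufficient tests involving $\omega$-scale functions. We show that two reflecting barriers can occur. We also settle the Cram\'er--Lundberg example left open by Xu et al., whose solution is not a single-barrier policy.
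\end{abstract}

\section{Introduction}

A firm whose capital falls below a regulatory minimum is seldom closed at once. It is barred from paying dividends, and it risks intervention for as long as the shortfall lasts. Its owners can wait for recovery or sell out. The Omega clock of \citet{AGS} represents the risk of intervention by a hazard that accrues during distress. \citet{XLXP} combine this clock with singular dividend control and voluntary liquidation. Their surplus is a spectrally negative L\'evy process with a completely monotone jump density, and their liquidation payoff $g$ is increasing and concave.

The main results of \citet[Theorems 7.13, 7.16 and 7.19]{XLXP} concern policies with one dividend barrier and a liquidation set that is an interval, a point, or empty. These results are conditional. The single-band theorem assumes that a barrier-selection function has an interior maximum and that a fit equation has a root. It also assumes that the resulting candidate dominates $g$ and satisfies the generator inequality in both action regions. The form of the optimal policy remains open when a condition fails, as happens in one of their own examples.

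Much more is known about each decision separately. For dividends until classical ruin, \citet{L08} proves that a barrier is optimal under complete monotonicity, and \citet{LR} cover log-convex tails and a class of affine penalties. In general several bands are needed \citep{AM}. \citet{APP} characterize the value under a general penalty as a smallest supersolution and construct the bands recursively from scale functions. Without liquidation, the present model is the Parisian problem of \citet{R19}. There a single barrier is optimal for log-convex tails, and \citet{MR} extend this to level-dependent intensities.

For stopping without dividends, \citet{LY} show that increasing log-concave rewards give one-sided solutions under a constant discount rate. Under an Omega clock, \citet{RZ} treat the call payoff. They show that the stopping set below the threshold is an interval and that, for a monotone jump density, there is at most one component above it.

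Recent work treats related models. \citet{BER} find two separate dividend regions in a Brownian model with ruin and an Omega clock. \citet{AWZ} study a diffusion with a distress intensity and a solvency constraint. \citet{MPS} classify optimal policies for a spectrally positive surplus with a concave payoff at an exponential horizon. None of these results covers the joint problem considered here.

This paper makes three contributions.

First, we determine the form of an optimal policy for every model satisfying the standing assumptions of \citet{XLXP}, with no condition on any candidate (Theorem~\ref{thm:main}). Dividends are paid at a barrier that is lowered at most once. Below the threshold $y$, the liquidation set is empty or an interval. The whole liquidation set has at most one component if $g'(y)\le1$, and at most two if $g'$ is log-concave. The latter class contains the affine and exponential payoffs used by \citet{XLXP}.

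Second, we replace sufficient conditions by necessary and sufficient tests for the boundaries (Theorem~\ref{thm:levels}). When $g'(y)\le1$, a comparison of two explicit numbers decides between no liquidation, a singleton and a band.

Third, we show that these results are sharp. Log-concavity of $g'$ is necessary in the sense of Proposition~\ref{prop:BM}(ii), and without it any compact set above $y$ can be the liquidation set. Two liquidation bands can occur, and so can two reflecting barriers. We also solve the open example of \citet{XLXP}.

Section~\ref{sec:model} states the problem, and Section~\ref{sec:prelim} collects preliminaries. Section~\ref{sec:QVI} establishes regularity of the value function. Section~\ref{sec:S} describes the liquidation region. Section~\ref{sec:D} describes the dividend region and proves the main theorem. Section~\ref{sec:levels} constructs the boundaries, Section~\ref{sec:examples} treats benchmark models, and Section~\ref{sec:conclusion} concludes. Technical proofs are in the appendices.

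\section{The Model and Problem Formulation}\label{sec:model}

Let $X$ be a spectrally negative L\'evy process with its augmented natural filtration and Laplace exponent
\[
\psi(\theta)=c\theta+\frac{\sigma^2}{2}\theta^2-\int_0^\infty(1-e^{-\theta z})\,\nu(\dif z),
\]
where $c>0$ if $\sigma=0$. Write $\Phi$ for the right inverse of $\psi$. We assume the following throughout.

\begin{quote}
\textbf{(B.1)} The function $g:\R\to\R$ is non-constant, non-decreasing, concave and continuously differentiable, and $g'(x)<1$ for large $x$.

\textbf{(B.2)} We have $\int(1\wedge z)\nu(\dif z)<\infty$, and $\nu$ has a density $\pi(z)=\int_{(0,\infty)}e^{-\alpha z}\mu(\dif\alpha)$ for some measure $\mu$, possibly zero.
\end{quote}
These are the assumptions of \citet{XLXP} without their requirements of a positive drift coefficient, a finite mean, and linear growth and piecewise $C^2$ smoothness of $g$.

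Fix $r>0$, $q\ge0$ and $y\in\R$, and put
\[
\omega(x)=r+q\one_{\{x<y\}},\qquad \phi=\Phi(r+q),\qquad \bar x=\min\{x\ge y:g'(x)\le1\}.
\]
A \emph{policy} consists of a stopping time $\tau$ and a non-decreasing, c\`adl\`ag, adapted process $D$ with $D_{0-}=0$. The controlled surplus $U=X-D$ must satisfy $\int_{[0,\infty)}\one_{\{U_t<y\}}\dif D_t=0$. With $A_t=\int_0^t\omega(U_s)\dif s$, the value function is
\begin{equation}\label{eq:V}
V(x)=\sup_{(D,\tau)}\E_x\Big[\int_{[0,\tau]}e^{-A_t}\dif D_t+e^{-A_\tau}g(U_\tau)\one_{\{\tau<\infty\}}\Big].
\end{equation}

\begin{remark}\label{rem:class}
\citet{XLXP} require $D$ to be predictable and count dividends only on $[0,\tau)$. Denote their value function by $V^{\rm p}$, so that $V^{\rm p}\le V$. Proposition~\ref{prop:least} shows that $V^{\rm p}=V$. We use \eqref{eq:V} because the optimal policy may pay a lump sum at the moment of a claim or of liquidation.
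\end{remark}

\begin{definition}
The \emph{liquidation region} is $\cS=\{V=g\}$. A \emph{dividend band} is a maximal non-degenerate interval in $[y,\infty)$ on which $V(x)-x$ is constant. The \emph{dividend region} $\cD$ is the union of the dividend bands. The left endpoint of a dividend band is a \emph{barrier}. It is \emph{liquidating} if it lies in $\cS$, and \emph{reflecting} otherwise.
\end{definition}

\section{Preliminaries on the Value Function and Scale Functions}\label{sec:prelim}

Let $\mathscr A$ be the set of locally Lipschitz functions on $\R$ that are bounded on $(-\infty,0]$. For $f\in\mathscr A$ put
\[
Nf(x)=\int_0^\infty\big(f(x)-f(x-z)\big)\nu(\dif z),\qquad
\cL f=\frac{\sigma^2}{2}f''+cf'-Nf,\qquad \cG f=\cL f-\omega f,
\]
with derivatives in the sense of distributions. The function $Nf$ is continuous by dominated convergence.

\begin{definition}
A \emph{supersolution} is a function $f\in\mathscr A$ such that $f\ge g^+$, $f(x)-x$ is non-decreasing on $[y,\infty)$, and $\cG f\le0$.
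\end{definition}

For $\sigma=0$, the last condition is an inequality almost everywhere. For $\sigma>0$, it holds if and only if $f$ is locally semiconcave and the pointwise inequality holds almost everywhere.

\begin{proposition}\label{prop:least}
We have $V=V^{\rm p}$, and $V$ is the smallest supersolution. It is positive and non-decreasing, $V(x)-x^+$ is bounded above, and
\begin{equation}\label{eq:wait}
V(x)\ge e^{-\phi(x'-x)}V(x'),\qquad x\le x'.
\end{equation}
\end{proposition}
\begin{proof}
See Appendix~\ref{app:least}.
\end{proof}

In particular, $m:=-\cG V$ is a non-negative Radon measure. We use minimality in the following form.

\begin{lemma}\label{lem:compare}
Let $f\in\mathscr A$ satisfy $g^+\le f\le V$, with $f(x)-x$ non-decreasing on $[y,\infty)$. If $\sigma>0$, let $f$ be locally semiconcave. If $\cG f\le0$ almost everywhere on $\{f<V\}$, then $f=V$.
\end{lemma}
\begin{proof}
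Each point of $\{f=V\}$ minimizes $V-f$. At almost every such point, $f'=V'$ and $Nf\ge NV$, and also $f''\le V''$ if $\sigma>0$. Hence $\cG f\le\cG V\le0$ there. So $f$ is a supersolution, and $f\ge V$.
\end{proof}

Suppose $\sigma>0$ and $f\le V$ is built from semiconcave pieces joined at a point $u$ with $f(u)=V(u)$. Then $f'(u-)\ge V'(u-)\ge V'(u+)\ge f'(u+)$, so $f$ is semiconcave across $u$. We use this without further comment.

For $\delta>0$, the scale function $W^{(\delta)}$ vanishes on $(-\infty,0)$, is positive on $(0,\infty)$, and has Laplace transform $1/(\psi-\delta)$. If $\sigma>0$, then $W^{(\delta)}(0)=0$ and $W^{(\delta)\prime}(0+)=2/\sigma^2$ \citep{KKR}. For a completely monotone jump density, \citet[Theorem 2]{L09} shows that
\begin{equation}\label{eq:CM}
W^{(\delta)}(x)=\Phi'(\delta)e^{\Phi(\delta)x}-\zeta_\delta(x),\qquad x>0,
\end{equation}
with $\zeta_\delta$ completely monotone. In particular, $W^{(\delta)\prime}\ge\Phi(\delta)W^{(\delta)}>0$ on $(0,\infty)$.

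Write $W=W^{(r)}$. The $\omega$-scale function of \citet{LP} is the locally bounded solution of
\[
\cW(x,z)=W(x-z)+q\int_z^xW(x-u)\one_{\{u<y\}}\cW(u,z)\,\dif u .
\]
It equals $W^{(r+q)}(x-z)$ for $x\le y$. The difference $\cW(x,z)-W(x-z)$ is non-negative and non-decreasing in $x$. We also set
\begin{equation}\label{eq:I}
I(x)=e^{\phi(x-y)}-q\int_y^{x\vee y}W(x-z)e^{\phi(z-y)}\dif z ,
\end{equation}
which is $\mathcal I^{(r,q)}(x-y)$ in the notation of \citet{XLXP}. For $q>0$ it equals $q\int_0^\infty e^{-\phi u}W(u+x-y)\dif u$. Hence, for every $q\ge0$,
\begin{equation}\label{eq:Igrowth}
I'(x)\ge\Phi(r)I(x)\ge\Phi(r)e^{\Phi(r)(x-y)},\qquad x>y.
\end{equation}

\begin{lemma}\label{lem:rep}
Let $f\in\mathscr A$ equal $CI$ near $-\infty$, and let $\cG f$ be a signed Radon measure. For $u\in\R$ define
\[
H_uf(x)=CI(x)+\int_{(-\infty,u)}\cW(x,z)\,\cG f(\dif z).
\]
Then $H_uf\in\mathscr A$, $H_uf=f$ on $(-\infty,u]$, and $\cG H_uf=\one_{(-\infty,u)}\cG f$.
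\end{lemma}
\begin{proof}
The operator $\cL-r$ is convolution with a distribution on $[0,\infty)$ whose Laplace transform is $\psi-r$. So $W$ is its inverse in the convolution algebra of distributions with support bounded on the left. With \eqref{eq:I} this gives $\cG I=0$.

Let $e$ be a locally bounded function and $\lambda$ a Radon measure, both vanishing near $-\infty$. Then $\cG e=\lambda$ is equivalent to $e=W*(\lambda+q\one_{(-\infty,y)}e)$. The unique solution of this Volterra equation is $\int\cW(\cdot,z)\lambda(\dif z)$. Apply this to $\lambda=\cG f$ and to $\lambda=\one_{(-\infty,u)}\cG f$. The solutions are locally Lipschitz: for $\sigma>0$ because $W$ is, and for $\sigma=0$ because $W$ is monotone and $\lambda$ has a locally bounded density.
\end{proof}

\section{The Quasi-Variational Inequality and Regularity}\label{sec:QVI}

The next lemma is the perturbation step of Perron's method \citep{I87}. It takes the place of a dynamic programming assumption.

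\begin{lemma}\label{lem:bump}
Let $x_0\notin\cS$, and let $\varphi$ be $C^2$ near $x_0$ ($C^1$ suffices if $\sigma=0$). Suppose that $V-\varphi$ has a local maximum at $x_0$, and that $x_0<y$ or $\varphi'(x_0)>1$. Then
\begin{equation}\label{eq:bump}
\frac{\sigma^2}{2}\varphi''(x_0)+c\varphi'(x_0)\ge NV(x_0)+\omega(x_0)V(x_0).
\end{equation}
\end{lemma}

As in \citet{AM}, barriers are detected by the continuous function
\[
\Gamma(x)=c-NV(x)-rV(x),\qquad x\ge y.
\]

\begin{proposition}\label{prop:reg}
\leavevmode
\begin{enumerate}
\item[(i)] If $\sigma>0$, then $V\in C^1(\R)$. In all cases $m$ has no atoms.
\item[(ii)] We have $\cG V=0$ on every open interval disjoint from $\cS\cup\cD$.
\item[(iii)] We have $\Gamma\le0$ on $\cD$. Every reflecting barrier $b$ satisfies $\Gamma(b)=0$, except possibly when $\sigma>0$ and $b=y$.
\item[(iv)] A liquidating barrier must equal $\bar x$, and one dividend band is unbounded.
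\end{enumerate}
\end{proposition}

Both results are proved in Appendix~\ref{app:reg}.

\section{The Liquidation Region}\label{sec:S}

\subsection{Liquidation in distress}

If $g(y)\le0$, then $\cS\cap(-\infty,y]$ is empty, because $V>0$. Suppose $g(y)>0$. The function $g'-\phi g$ is non-increasing, positive near $-\infty$, and strictly decreasing near any zero. Hence $e^{-\phi x}g(x)$ has a unique maximizer $s_1$ on $(-\infty,y]$. Put
\[
g_*(x)=\begin{cases}g(s_1)e^{\phi(x-s_1)},&x\le s_1,\\ g(x),&x\ge s_1.\end{cases}
\]
Part (ii) below is the analogue for our problem of \citet[Proposition 3.1(iii)]{RZ}. The role of log-concavity in its proof is as in \citet{LY}.

\begin{proposition}\label{prop:below}
\leavevmode
\begin{enumerate}
\item[(i)] There is $C>0$ with $V=CI$ near $-\infty$. If $\cS\cap(-\infty,y]$ is empty, this holds on $(-\infty,y]$.
\item[(ii)] If $g(y)>0$, then $\cG g_*\le0$ on $(-\infty,y)$. If $\cS\cap(-\infty,y]$ is non-empty, it is an interval $[s_1,s_2]$, and $V=g_*$ on $(-\infty,s_2]$.
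\item[(iii)] In the latter case $V$ is strictly convex on $(s_2,y)$.
\end{enumerate}
\end{proposition}
\begin{proof}
(i) By (B.1) there is $u\le y$ with $g(u)\le0$. Replace $V$ on $(-\infty,u]$ by $V(u)e^{\phi(x-u)}$. By \eqref{eq:wait} and Lemma~\ref{lem:compare}, this does not change $V$. Lemma~\ref{lem:rep} now gives
\begin{equation}\label{eq:Vbelow}
V(x)=Ce^{\phi(x-y)}-\int_{(-\infty,x)}W^{(r+q)}(x-z)\,m(\dif z),\qquad x\le y.
\end{equation}
By Proposition~\ref{prop:reg}(ii), the part of $m$ below $y$ is carried by $\cS$. This proves (i).

(ii) We have $\cG g_*=0$ below $s_1$. Let $s_1<y$. Then $g_*$ is $C^1$ and log-concave. Take $x\in(s_1,y)$ at which $g''$ exists, and let $\theta=g'(x)/g(x)\in[0,\phi]$. The function $u\mapsto g(x)e^{\theta(u-x)}$ dominates $g_*$ and touches it at $x$. Since $\psi$ is convex, with $\psi(0)=0$ and $\psi(\phi)=r+q$,
\[
\cL g_*(x)\le\psi(\theta)g(x)\le(r+q)g(x).
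\]
Next, \eqref{eq:wait} gives $V\ge g_*$, and $g_*>g$ below $s_1$. So any $s\in\cS\cap(-\infty,y]$ satisfies $s\ge s_1$. Replace $V$ by $g_*$ on $(-\infty,s]$. By Lemma~\ref{lem:compare} this does not change $V$, so $[s_1,s]\subset\cS$.

(iii) By \eqref{eq:Vbelow} and \eqref{eq:CM}, there is a constant $B$ such that
\[
V(x)=Be^{\phi x}+\int_{[s_1,s_2]}\zeta_{r+q}(x-z)\,m(\dif z),\qquad s_2<x<y.
\]
The integral is convex and non-increasing in $x$. If $B\le0$, the non-decreasing function $V$ is constant on $(s_2,y)$. Then $\cG V=-NV-(r+q)V<0$ there, contrary to Proposition~\ref{prop:reg}(ii). Hence $B>0$.
\end{proof}

\subsection{Liquidation above the solvency threshold}

\begin{proposition}\label{prop:above}
Every $s\in\cS\cap(y,\infty)$ satisfies $g'(s)\ge1$. If $g'(y)\le1$, then $\cS$ is empty or an interval with left endpoint $s_1$. If $g'$ is log-concave on $\{g'\ge1\}$, then $\cS\cap[y,\infty)$ is empty or an interval.
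\end{proposition}
\begin{proof}
For $y\le x<s\in\cS$ we have $g(s)-g(x)\ge V(s)-V(x)\ge s-x$, so $g'(s)\ge1$. If $g'(y)\le1$, then $V-g$ is non-decreasing on $[y,\infty)$, and the second claim follows from Proposition~\ref{prop:below}.

For the third claim, let $y\le s<s'$ with $s,s'\in\cS$. Let $f$ equal $g$ on $[s,s']$ and $V$ elsewhere. Then $f$ is non-decreasing, $g^+\le f\le V$, and $f(x)-x$ is non-decreasing on $[y,\infty)$. By Lemma~\ref{lem:compare}, it suffices to show that $\cG f\le0$ on $(s,s')$.

On $(-\infty,s')$ let $-\kappa$ be the right derivative of $\log g'$, so that $\kappa$ is non-decreasing. For $x\in(s,s')$ and $\alpha>0$ put
\[
M_\alpha(x)=\alpha\int_0^\infty e^{-\alpha z}\big(f(x)-f(x-z)\big)\dif z\ge0.
\]
Then $M_\alpha'=g'-\alpha M_\alpha$ and $Nf=\int M_\alpha\,\alpha^{-1}\mu(\dif\alpha)$. Since $f\ge g$ with equality at $x$, log-concavity gives
\[
f(x)-f(x-z)\le g(x)-g(x-z)\le g'(x)\int_0^ze^{\kappa(x)u}\dif u .
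\]
Hence $(\alpha-\kappa)M_\alpha\le g'$ when $\alpha>\kappa$, and this inequality is trivial when $\alpha\le\kappa$. Therefore
\[
(M_\alpha/g')'=1-(\alpha-\kappa)M_\alpha/g'\ge0\quad\text{almost everywhere.}
\]
The ratio $g/g'$ is also non-decreasing, because $g>0$ on $[s,s']$. It follows that
\[
R:=\frac{\cG f}{g'}=c-\frac{\sigma^2}{2}\kappa-\frac{Nf}{g'}-r\frac{g}{g'}
\]
is non-increasing on $(s,s')$.

Suppose $R(s+)>0$. The function $e=V-f\ge0$ vanishes on $(-\infty,s]$, so $Ne+re$ vanishes at $s$. Just to the right of $s$ we thus have
\[
\tfrac{\sigma^2}{2}e''+ce'\le-\cG f+Ne+re<0 .
\]
If $\sigma>0$, we also have $e'(s)=0$. In both cases $e'<0$ just to the right of $s$, which contradicts $e\ge0$. Hence $R\le0$.
\end{proof}

\section{The Dividend Region and Global Optimality}\label{sec:D}

\subsection{The sign of the marginal value}

Put $w=V'-1$, which is non-negative above $y$. Proposition~\ref{prop:below} describes $V'$ below $y$. Either it is increasing there, or it increases from $0$ up to $s_1$, equals the non-increasing function $g'$ on $[s_1,s_2]$, and increases again on $(s_2,y)$. In the second case $V'(s_2+)\ge g'(s_2)$ if $s_2<y$, because $V\ge g$. So there are $t_1\le t_2\le t_3\le y$ and a version of $w$ with
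\begin{equation}\label{eq:signs}
w\le0\ \text{ on }(-\infty,t_1)\cup[t_2,t_3),\qquad w\ge0\ \text{ on }[t_1,t_2)\cup[t_3,\infty).
\end{equation}
Consider the condition
\begin{equation}\label{eq:star}
\cS\cap(-\infty,y]\ne\varnothing\quad\text{and}\quad g'(s_1)>1>g'(s_2).
\end{equation}
If it fails, we can and do take $t_1=t_2=t_3$. If it holds, we take $t_1<s_1<t_2<s_2$ with $w>0$ on $(t_1,t_2)$.

\begin{lemma}\label{lem:signs}
Let $k:[-\infty,b)\to\R$ be bounded and measurable, and put
\[
P(x)=k(-\infty)+\int_{-\infty}^b\pi(x-u)k(u)\,\dif u,\qquad x>b.
\]
If $P$ has strictly alternating signs at $x_1<\dots<x_n$, there are $u_1>\dots>u_n$ in $[-\infty,b)$ with $k(u_i)P(x_i)>0$ for every $i$.
\end{lemma}
\begin{proof}
We use the variation-diminishing property of the kernel $e^{xt}$ \citep[Chapter 5, Theorem 3.1]{K68}. It states that an absolutely convergent integral $L(x)=\int e^{xt}\ell(t)\lambda(\dif t)$, with $\lambda\ge0$, has no more sign changes than $\ell$. If the two numbers are equal and finite, the signs occur in the same order. Consequently, any alternating sequence of signs taken by $L$ at increasing points is also taken by $\ell$ at increasing points.

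Now $P(x)=\int e^{-\alpha x}\hat k(\alpha)(\delta_0+\mu)(\dif\alpha)$, where $\hat k(0)=k(-\infty)$ and $\hat k(\alpha)=\int_{-\infty}^be^{\alpha u}k(u)\dif u$ for $\alpha>0$. A first application gives $\alpha_1>\dots>\alpha_n\ge0$ with $\hat k(\alpha_i)P(x_i)>0$. A second application, to the positive $\alpha_i$, gives the $u_i$. If $\alpha_n=0$, take $u_n=-\infty$.
\end{proof}

\subsection{The number of dividend bands}

\begin{proposition}\label{prop:count}
There are at most two dividend bands. There is at most one reflecting barrier in each of the following cases:
\begin{enumerate}
\item[(a)] $\nu=0$;
\item[(b)] $\sigma=0$ and the jumps are exponentially distributed;
\item[(c)] condition \eqref{eq:star} fails.
\end{enumerate}
\end{proposition}
\begin{proof}
\emph{Step 1: the residual above a barrier.} For $b\ge y$, let $V_b$ equal $V$ on $(-\infty,b]$ and continue with slope one. Put $J_b=c-NV_b-rV_b$ on $[b,\infty)$, so that $J_b(b)=\Gamma(b)$. With $\bar\nu(z)=\nu(z,\infty)$,
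\[
NV_b(x)=\int_{-\infty}^b\bar\nu(x-u)V'(u)\dif u+\int_0^{x-b}\bar\nu(z)\dif z .
\]
Differentiating gives, for $x>b$,
\begin{equation}\label{eq:Jprime}
J_b'(x)=-r+\int_{-\infty}^b\pi(x-u)w(u)\,\dif u=F(x)\big(Q_b(x)-1\big),
\end{equation}
where
\[
F(x)=r-\int_{-\infty}^{t_1}\pi(x-u)w(u)\,\dif u\ge r,\qquad
Q_b(x)=\int_{t_1}^b\frac{\pi(x-u)}{F(x)}\,w(u)\,\dif u .
\]
If $\nu\ne0$, then $\pi$ is positive, strictly decreasing and log-convex. So $r/\pi(x-u)$ is strictly increasing in $x$, and $\pi(x-t)/\pi(x-u)$ is non-decreasing in $x$ for $t\le u$. Hence
\begin{equation}\label{eq:ratio}
x\mapsto\pi(x-u)/F(x)\ \text{ is strictly decreasing on $(u,\infty)$ for each }u\ge t_1 .
\end{equation}

Let $[b,a]$ be a dividend band. Then $J_b=\Gamma\le0$ on $[b,a]$. For a barrier $b'>a$,
\[
J_b(b')-\Gamma(b')=\int_b^{b'}\big(r+\bar\nu(b'-u)\big)w(u)\,\dif u>0 .
\]
The mean value theorem gives two facts.
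\begin{enumerate}
\item[(F1)] If $\Gamma(b)=0$, then $Q_b\le1$ at some point of $(b,a)$.
\item[(F2)] If $\Gamma(b')=0$, then $Q_b>1$ at some point of $(a,b')$.
\end{enumerate}

Suppose that $b$ is reflecting and $\Gamma(b)<0$. By Proposition~\ref{prop:reg}, we have $\sigma>0$, $b=y$ and $V'(y)=1$. Since $y\notin\cS$, the function $V$ is strictly convex just to the left of $y$, so $w<0$ there. Thus
\begin{equation}\label{eq:exception}
b=t_3=y .
\end{equation}

\emph{Step 2: cases (a)--(c).} Let $b<b'$ be reflecting barriers. As $b'>y$, we have $\Gamma(b')=0$, so (F2) applies.

In case (a), $Q_b=0$, which contradicts (F2). In case (b), $\Gamma(b)=0$ and $J_b'(x)=-r+Be^{-\alpha x}$ for constants $B$ and $\alpha>0$. Such a function cannot pass from a non-positive value to a positive one, so (F1) and (F2) conflict. In case (c) with $\nu\neq0$, the function $Q_b$ is non-increasing by \eqref{eq:signs} and \eqref{eq:ratio}. If $\Gamma(b)=0$, then (F1) and (F2) conflict again. If $\Gamma(b)<0$, then $b=t_1$ by \eqref{eq:exception}, so $Q_b=0$, contrary to (F2).

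So there is at most one reflecting barrier. By Proposition~\ref{prop:reg}(iv), there is at most one liquidating barrier.

\emph{Step 3: the remaining case.} Let $\nu\ne0$ and let \eqref{eq:star} hold. Then $g'(y)<1$ and $\bar x=y$, so $\Gamma$ vanishes at every barrier above $y$. If $y$ is a liquidating barrier, then $s_2=y$ and $w=g'-1<0$ just to the left of $y$. Hence \eqref{eq:exception} holds for every barrier with $\Gamma(b)<0$.

Suppose there are three bands, with barriers $b_1<b_2<b_3$. Let $a_1,a_2$ be the right endpoints of the first two, and write $Q=Q_{b_1}$. By (F1) and (F2), there are $x_2\in(a_1,b_2)$, $x_3\in(b_2,a_2)$ and $x_4\in(a_2,b_3)$ with
\[
Q(x_2)>1,\qquad Q_{b_2}(x_3)\le1<Q_{b_2}(x_4).
\]
By \eqref{eq:ratio}, $Q_{b_2}-Q$ is non-negative and non-increasing on $(b_2,\infty)$. Therefore
\begin{equation}\label{eq:downup}
Q(x_2)>Q(x_3)\quad\text{and}\quad Q(x_3)<Q(x_4).
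\end{equation}
Put $E(x)=F(x)^{-1}\int_{t_1}^{t_2}\pi(x-u)w(u)\dif u$, which is strictly decreasing. For real $\ell_0,\ell_1$, the function $P=F\cdot(Q-\ell_0-\ell_1E)$ has the form in Lemma~\ref{lem:signs}, with $b=b_1$, $k(-\infty)=-\ell_0r$ and
\[
k=\ell_0w\ \text{ on }(-\infty,t_1),\qquad k=(1-\ell_1)w\ \text{ on }[t_1,t_2),\qquad k=w\ \text{ on }[t_2,b_1).
\]
The function $k$ does not change sign within any of $[-\infty,t_1)$, $[t_1,t_2)$ and $[t_2,t_3)$.

Suppose $\Gamma(b_1)<0$, so that $b_1=t_3$. Take $\ell_1=0$ and $\ell_0$ slightly above $Q(x_3)$. By \eqref{eq:downup}, $P$ has signs $+,-,+$ at $x_2,x_3,x_4$. Lemma~\ref{lem:signs} gives $u_1>u_2>u_3$ at which $k$ has these signs. Since $k\le0$ on $[t_2,b_1)$, we have $u_1<t_2$. Then $k$ changes sign twice on $[-\infty,t_2)$, which is impossible.

Suppose $\Gamma(b_1)=0$. By (F1), there is $x_1\in(b_1,a_1)$ with $Q(x_1)\le1<Q(x_2)$. Choose $\ell_0,\ell_1$ so that $P(x_2)=P(x_3)=0$. By \eqref{eq:downup}, $\ell_1>0$, so $\ell_0+\ell_1E$ is strictly decreasing. It follows that $P(x_1)<0<P(x_4)$. Since $E(x_2)\neq E(x_3)$, a small change of $(\ell_0,\ell_1)$ gives $P$ the signs $-,+,-,+$ at $x_1,\dots,x_4$. Lemma~\ref{lem:signs} gives $u_1>\dots>u_4$ at which $k$ has these signs. Since $k\ge0$ on $[t_3,b_1)$, we have $u_1<t_3$. Then $k$ changes sign three times on $[-\infty,t_3)$, which is impossible.
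\end{proof}

\subsection{The optimal policy}

Let $D^b_t=\sup_{s\le t}(X_s-b)^+$. If $\cD=[b,\infty)$, put $D^*=D^b$. If $\cD=[b_0,a]\cup[b,\infty)$, put $T=\inf\{t\ge0:X_t-D^b_t\le a\}$ and
\[
D^*_t=D^b_t\quad(t<T),\qquad D^*_t=D^b_T\vee\sup_{T\le s\le t}(X_s-b_0)\quad(t\ge T).
\]
Thus the barrier is lowered permanently from $b$ to $b_0$ once the surplus falls to $a$ or below. In both cases let $\tau^*=\inf\{t\ge0:X_t-D^*_t\in\cS\}$.

\begin{theorem}[Structure of the optimal policy]\label{thm:main}
Assume \textbf{(B.1)}--\textbf{(B.2)}, and let $r>0$, $q\ge0$ and $y\in\R$.
\begin{enumerate}
\item[(i)] The set $\cS$ is compact, and $\cS\cap(-\infty,y]$ is empty or an interval $[s_1,s_2]$. The set $\cS$ has at most one component if $g'(y)\le1$, and at most two if $g'$ is log-concave on $\{g'\ge1\}$.
\item[(ii)] Either $\cD=[b,\infty)$ with $b\ge y$, or $\cD=[b_0,a]\cup[b,\infty)$ with $y\le b_0<a<b$. A liquidating barrier can only lie at $\bar x$. In cases (a)--(c) of Proposition~\ref{prop:count}, at most one barrier is reflecting.
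\item[(iii)] The policy $(D^*,\tau^*)$ is optimal for every initial surplus. If $\cD=[b,\infty)$ and $b\notin\cS$, it also attains $V^{\rm p}$ under the conventions of Remark~\ref{rem:class}.
\end{enumerate}
\end{theorem}
\begin{proof}
Part (i) follows from Propositions~\ref{prop:below} and~\ref{prop:above}. Part (ii) follows from Propositions~\ref{prop:reg}(iv) and~\ref{prop:count}. Part (iii) is proved in Appendix~\ref{app:attain}.
\end{proof}

\section{Semi-analytical Construction of the Boundaries}\label{sec:levels}

We now compute $V$ from left to right, in the manner of the recursion of \citet{APP} for dividends alone. Call $x$ a \emph{contact point} of a function $h$ if $h(x)=g(x)$, or if $x\ge y$ and $h'(x+)=1$.

\begin{theorem}[Necessary and sufficient tests]\label{thm:levels}
\leavevmode
\begin{enumerate}
\item[(i)] Near $-\infty$ we have $V=C^*I$, where
\[
C^*=\max\Big\{C_0,\ \sup_{x\in\R}\frac{g(x)}{I(x)}\Big\},\qquad C_0=\sup_{x>y}\frac1{I'(x)}.
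\]
\item[(ii)] For $u\in\R$, the set $\{V=H_uV\}$ is a half-line $(-\infty,u^+]$. Here $u^+$ is the largest contact point of $H_uV$ in $(u,\infty)$, and $u^+=u$ if there is none.
\item[(iii)] Let $f$ equal $V$ on $(-\infty,u]$. Continue it either by $g$, if $u\in\cS$, or with slope one, if $u\ge y$. For $s>u$, we have $V=f$ on $[u,s]$ if and only if $H_sf$ is a supersolution.
\item[(iv)] Let $g(y)>0$ and $s\in[s_1,y]$, and put $h_s=H_sg_*$. Then $s\in\cS$ if and only if $h_s'\ge1$ and $h_s\ge g$ on $(y,\infty)$. If $g'(y)\le1$, the first inequality implies the second.
\end{enumerate}
\end{theorem}
\begin{proof}
By Lemma~\ref{lem:rep},
\begin{equation}\label{eq:HV}
H_uV(x)-V(x)=\int_{[u,x)}\cW(x,z)\,m(\dif z).
\end{equation}
This is non-negative and non-decreasing in $x$, so $H_uV$ is a supersolution.

(i) The function $CI$ is a supersolution exactly when $C\ge C^*$. For the constant $C$ of Proposition~\ref{prop:below}, we have $CI=H_uV$ when $u$ is very negative. Hence $C\ge C^*$. Minimality of $V$ gives $C\le C^*$.

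(ii) Write $h=H_uV$. By \eqref{eq:HV}, $\{V=h\}=(-\infty,u^+]$, where $u^+$ is the smallest point in the support of $\one_{[u,\infty)}m$. This point exists because $\cG V=\Gamma\to-\infty$ on the unbounded band. For $x>u^+$ we have $h(x)>V(x)\ge g(x)$. If also $x\ge y$, then
\[
h'(x+)\ge1+\int_{[u,x)}W'(x-z)\,m(\dif z)>1 .
\]
So there is no contact point beyond $u^+$.

It remains to show that $u^+$ is a contact point when $u^+>u$. It lies in the closed set $\cS\cup\cD$, and the claim is clear on $\cS$. Let $u^+\in\cD\setminus\cS$. If $\sigma>0$, then $h'(u^+)=V'(u^+)=1$. If $\sigma=0$, the equation $\cG h=0$ shows that the right derivative of $h$ at $u^+$ is $1-\Gamma(u^+)/c$. Either $u^+$ is a reflecting barrier, or $\Gamma=\cG V=0$ just to its left. In both cases $\Gamma(u^+)=0$.

(iii) If $V=f$ on $[u,s]$, then $H_sf=H_sV$ is a supersolution. Conversely, if $H_sf$ is a supersolution, then $f\le V\le H_sf=f$ on $[u,s]$.

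(iv) If $s\in\cS$, then $h_s=H_sV$ by Proposition~\ref{prop:below}, so both inequalities hold. Conversely, $\cG g_*\le0$ below $y$ gives $\cG h_s\le0$ on $\R$ and $h_s\ge g_*\ge g^+$ on $(-\infty,y]$. With the two inequalities, $h_s$ is a supersolution, so $V(s)\le h_s(s)=g(s)$. The last claim follows from $h_s(y)\ge g(y)$.
\end{proof}

Suppose that $g'(y)\le1$ or that $g'$ is log-concave on $\{g'\ge1\}$. Start from $C^*I$ and move to the point $u^+$ given by (ii). The atomless measure $m$ charges every right neighbourhood of $u^+$, and it is carried by at most four intervals. So one of the two continuations in (iii) passes the test for some $s>u^+$. Follow it as far as the test allows, and return to (ii). Each round reaches the right end of a band. The procedure therefore yields $V$ in at most four rounds.

\begin{corollary}\label{cor:three}
Let $g'(y)\le1$, $g(y)>0$ and $s_1<y$, and put $C_1=g(s_1)e^{\phi(y-s_1)}$. Then $\cS$ is empty, equal to $\{s_1\}$, or a non-degenerate interval, according as $C_1<C_0$, $C_1=C_0$ or $C_1>C_0$. If moreover $y\notin\cS$ and one of (a)--(c) in Proposition~\ref{prop:count} holds, a single reflecting barrier is optimal.
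\end{corollary}
\begin{proof}
Since $h_{s_1}=C_1I$, Theorem~\ref{thm:levels}(iv) and Proposition~\ref{prop:above} show that $\cS\ne\varnothing$ exactly when $C_1\ge C_0$. In that case $H_{s_1}V=C_1I>g$ on $(s_1,\infty)$. By \eqref{eq:Igrowth}, the right derivative of $I$ attains its infimum on $[y,\infty)$.

If $C_1=C_0$, there is thus a contact point in $[y,\infty)$. Then $V=C_1I$ on $(-\infty,y]$, and $\cS=\{s_1\}$. If $C_1>C_0$, there is no contact point beyond $s_1$. Then $m$ charges every right neighbourhood of $s_1$, so $s_2>s_1$. The last claim follows from Theorem~\ref{thm:main}, since $\bar x=y$.
\end{proof}

If $\sigma>0$ and $g'(y)<1$, then $y\notin\cS$, because $V'(y)\ge1$. So for Brownian motion with drift and $g'(y)<1$, the three policy types of \citet{XLXP} are exhaustive once $b=y$ is allowed.

\section{Benchmark Models and Sharpness}\label{sec:examples}

\subsection{Brownian motion}

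\begin{proposition}\label{prop:BM}
In each statement below, $X$ is a suitable Brownian motion with positive drift and $r,q>0$ are suitable rates.
\begin{enumerate}
\item[(i)] There is a payoff with log-concave derivative for which $\cS$ has two components.
\item[(ii)] Let $g_0\in C^2(\R)$ be concave, with $g_0'>0$ and $g_0'(\infty)=0$. If $g_0'$ is not log-concave, there are $y$, $\lambda>0$ and $K$ such that $\cS\cap[y,\infty)$ is disconnected for the payoff $\lambda g_0+K$.
\item[(iii)] Every non-empty compact subset of $(y,\infty)$ equals $\cS$ for some payoff satisfying \textbf{(B.1)}. One can arrange that $\cG V<0$ on its interior.
\end{enumerate}
\end{proposition}
\begin{proof}
See Appendix~\ref{app:BM}.
\end{proof}

Among the payoffs in (ii), log-concavity of $g_0'$ is therefore necessary and sufficient for $\cS\cap[y,\infty)$ to be connected in all models and under all increasing affine changes of the payoff.

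\subsection{The open Cram\'er--Lundberg example}

\citet[Table 2, Panel C]{XLXP} report the following case as inconclusive:
\begin{equation}\label{eq:data}
\begin{gathered}
\sigma=0,\quad c=1.8,\quad \pi(z)=e^{-z},\quad r=0.05,\quad q=0.8,\quad y=4,\\
g(x)=14-15e^{-x/2}\ \ (x\ge0),\qquad g(x)=7.5x-1\ \ (x<0).
\end{gathered}
\end{equation}
Here $\bar x=2\log7.5\approx4.0298$ and $g(\bar x)=12$. The number $\phi\approx0.70121$ is the positive root of $1.8\theta^2-0.05\theta-0.85$. From $g=14-2g'$ we get $g'(s_1)=14\phi/(1+2\phi)$, so $s_1\approx1.2145$.

\begin{proposition}\label{prop:CL}
For the data \eqref{eq:data}, $\cS=[s_1,\bar x]$ and $\cD=[\bar x,a]\cup[b,\infty)$ with $\bar x<a<b$.
\end{proposition}
\begin{proof}
Let $f$ equal $g_*$ on $(-\infty,\bar x]$ and continue with slope one. Then $f\le V$, and $\cG f\le0$ below $y$. We have $Nf(x)=\int_0^\infty e^{-z}f'(x-z)\dif z$. On $(y,\bar x)$,
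\[
cf'<1.83,\qquad rf>0.59,\qquad Nf\ge\int_0^{2.7}e^{-z/2}\dif z>1.48,
\]
so $\cG f<0$ there. Direct integration gives
\[
Nf(\bar x)=2-\frac{2}{g'(s_1)}+\frac1{(1+\phi)g'(s_1)}=\frac{12}7-\frac1{14\phi(1+\phi)} .
\]
With $L=20(Nf(\bar x)-1)\approx13.088$, it follows that
\begin{equation}\label{eq:Jex}
J(t):=\cG f(\bar x+t)=r(4-t-Le^{-t}),\qquad t>0.
\end{equation}

Let $h=H_{\bar x}f$, so that $h(\bar x+t)=12+t-\int_0^tW(t-z)J(z)\dif z$. The Laplace transform of $h'(\bar x+t)-1$ is
\begin{equation}\label{eq:LT}
\frac{rZ(\theta)}{\theta(1+\theta)(\psi(\theta)-r)}=\frac{-pn\,Z(\theta)}{\theta(\theta-p)(\theta-n)},\qquad Z(\theta)=(L-4)\theta^2-3\theta+1 .
\end{equation}
Here $p\approx0.05846$ and $n\approx-0.47513$ are the roots of $1.8\theta^2+0.75\theta-0.05$. Put $\vartheta=-n/(p-n)\in(0.890,0.891)$, and note that $Z(p)>0.855$ and $Z(n)>4.47$. Inversion and the weighted inequality of arithmetic and geometric means give
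\begin{equation}\label{eq:AMGM}
h'(\bar x+t)=\vartheta Z(p)e^{pt}+(1-\vartheta)Z(n)e^{nt}\ge Z(p)^\vartheta Z(n)^{1-\vartheta}>1.02 .
\end{equation}

So $h$ is a supersolution, and $V=f$ on $(-\infty,\bar x]$. By Proposition~\ref{prop:above}, $\cS=[s_1,\bar x]$. The function $h=H_{\bar x}V$ has no contact point beyond $\bar x$. By Theorem~\ref{thm:levels}(ii), $m$ charges every right neighbourhood of $\bar x$, so a dividend band starts there. This band is bounded, because $J(\log L)=r(3-\log L)>0$.
\end{proof}

Numerical evaluation of the tests in Theorem~\ref{thm:levels} gives $a\approx4.592$ and $b\approx6.950$. Above $a$, the firm operates and pays dividends at $b$. Between $\bar x$ and $a$, it pays its surplus down to $\bar x$ and is liquidated at once.

Each candidate of \citet{XLXP} is annihilated by $\cG$ below its barrier wherever it exceeds $g$. The function $V$ violates this just to the right of $\bar x$, so none of those candidates is optimal.

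\subsection{Two reflecting barriers}

\begin{proposition}\label{prop:two}
In \eqref{eq:data}, take $y=2\log7.5$ and a sufficiently small $\sigma>0$. For all sufficiently small $\varepsilon>0$, the problem with payoff $(1-\varepsilon)g$ has two reflecting barriers.
\end{proposition}
\begin{proof}
First let $\varepsilon=0$. Formula \eqref{eq:Jex} still holds, and $\phi$, $L$, $p$ and $n$ depend continuously on $\sigma\ge0$. The polynomial $(1+\theta)(\psi(\theta)-r)$ acquires a third root $-\rho<0$, which multiplies the right side of \eqref{eq:LT} by $\rho/(\theta+\rho)$. For small $\sigma$ the last inequality in \eqref{eq:AMGM} persists. So $h'(\bar x+t)-1$ is the convolution of a positive function with $\rho e^{-\rho t}$, and it is positive for $t>0$. As before, $\cD=[y,a]\cup[b,\infty)$, and $\cG V<0$ just to the right of $y$.

Let $V^\varepsilon$ be the value for the payoff $(1-\varepsilon)g$. Then $(1-\varepsilon)V\le V^\varepsilon\le V$. On $[y,\infty)$ the $C^1$ function $V^\varepsilon$ has a larger derivative than $(1-\varepsilon)g$, so the two cannot touch there. Every barrier is thus reflecting.

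Suppose that along a sequence $\varepsilon\to0$ there is only one band $[b^\varepsilon,\infty)$. Then $\liminf b^\varepsilon\ge b$, so $\cG V^\varepsilon=0$ on $(y,a)$ for small $\varepsilon$. In the limit $\cG V=0$ on $(y,a)$, a contradiction.
\end{proof}

\section{Conclusion}\label{sec:conclusion}

In the model of \citet{XLXP}, the option to liquidate can add one dividend band to the single band of the pure dividend problem, and never more. Liquidation in distress takes place on at most one interval. Above the threshold, the liquidation set depends on the curvature of the payoff: it is an interval when $g'$ is log-concave, and no bound on its components holds for general concave payoffs. Our arguments use complete monotonicity and the finite variation of the jumps, both of which \citet{XLXP} also assume. We have not treated jumps of infinite variation.

\appendix

\section{The smallest supersolution}\label{app:least}

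\begin{proof}[Proof of Proposition~\ref{prop:least}]
\emph{Step 1: every supersolution dominates $V$.} For smooth $f\in\mathscr A$ and any policy, It\^o's formula gives
\begin{align}\label{eq:Ito}
e^{-A_t}f(U_t)+\int_{[0,t]}e^{-A_s}\dif D_s
={}&f(x)+M_t+\int_0^te^{-A_s}\cG f(U_s)\dif s+\int_0^te^{-A_s}\big(1-f'(U_s)\big)\dif D^c_s\nonumber\\
&+\sum_{0\le s\le t}e^{-A_s}\big[f(U_s)-f(U_s+\Delta D_s)+\Delta D_s\big].
\end{align}
Here $M$ is a local martingale and $D^c$ is the continuous part of $D$.

Let $f$ be a supersolution. Put $f_\varepsilon(x)=\int f(x+u)\eta_\varepsilon(u)\dif u$, where $\eta_\varepsilon$ is a smooth probability density supported in $(0,\varepsilon)$. Then $f_\varepsilon'\ge1$ on $[y,\infty)$. Since $\omega$ is non-increasing and $f\ge0$, we also have $\cG f_\varepsilon\le0$ everywhere. For $f_\varepsilon$, the last three terms of \eqref{eq:Ito} are therefore non-increasing in $t$. The left side is a non-negative local supermartingale, hence a supermartingale. Optional stopping and Fatou's lemma as $\varepsilon\to0$ give $f\ge V$.

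Take $k\in C^2(\R)$ with $k=0$ on $(-\infty,y-1]$, $0\le k'\le1$, and $k'=1$ on $[y,\infty)$. By (B.1), $K+k$ is a supersolution for large $K$. So $V(x)-x^+$ is bounded above.

\emph{Step 2: $v=V^{\rm p}$ is a supersolution.} Clearly $v\ge g^+$. Replacing $\tau$ by $\infty$ on $\{g(U_\tau)<0\}$ does not lower the payoff, so we use only policies with a non-negative liquidation payoff. View such a policy as a functional of the increments of $X$. From a higher initial surplus it remains admissible and earns at least as much. Hence $v$ is non-decreasing.

For $x<x'$, let $T$ be the first time $X$ reaches $x'$. As $X$ has no positive jumps, $T$ is predictable and $\E_xe^{-(r+q)T}=e^{-\phi(x'-x)}$. Waiting until $T$ and then using a nearly optimal policy gives \eqref{eq:wait} for $v$. Thus $0\le v(x')-v(x)\le\phi(x'-x)v(x')$, and $v\in\mathscr A$.

Let $x>z\ge y$. By the zero--one law, a policy for $z$ has $\tau>0$ almost surely or $\tau=0$ almost surely. In the second case its payoff is at most $g(z)$. By Fatou's lemma, this amount is reached or exceeded in the limit $t\downarrow0$ by liquidating at time $t$ when $g(X_t)\ge0$. So policies with $\tau>0$ suffice. Prefixing the payment $x-z$ gives $v(x)\ge x-z+v(z)$. Together with \eqref{eq:wait}, this also shows that $v>0$.

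Now wait until a fixed time $t$. On $\{j\varepsilon\le X_t<(j+1)\varepsilon\}$, continue with an $\varepsilon$-optimal policy for $j\varepsilon$. Letting $\varepsilon\to0$ gives
\[
\E_x[v(X_t)]-v(x)\le\E_x\big[(1-e^{-A_t})v(X_t)\big],
\]
where $A$ is computed along $X$. Multiply by $\chi(x)/t$ for a test function $\chi\ge0$, integrate, and let $t\downarrow0$. The right side tends to $\int\chi\omega v$ by dominated convergence. The left side is $t^{-1}(\E_0\Psi(X_t)-\Psi(0))$, where $\Psi(z)=\int\chi(x)v(x+z)\dif x$. The function $\Psi$ and its first two derivatives are $O(1+z^+)$. By Dynkin's formula, the left side tends to $\cL\Psi(0)=\langle\cL v,\chi\rangle$. Hence $\cG v\le0$.

Steps 1 and 2 give $V\le V^{\rm p}\le V$, and all the claims follow.
\end{proof}

\section{Regularity of the value function}\label{app:reg}

\begin{proof}[Proof of Lemma~\ref{lem:bump}]
Suppose \eqref{eq:bump} fails. After adding a constant and $(x-x_0)^4$ to $\varphi$, we may assume that $\varphi(x_0)=V(x_0)$ and $\varphi>V$ elsewhere on a small closed interval $B$ centred at $x_0$. Choose $B$ so that $V>g$ on $B$, and so that $B\subset(-\infty,y)$ or $\varphi'>1$ on $B$.

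Let $f_\varepsilon=\min\{V,\varphi-\varepsilon\}$ on $B$ and $f_\varepsilon=V$ elsewhere. For small $\varepsilon$, the function $f_\varepsilon$ equals $V$ near the ends of $B$ and dominates $g^+$. Also $f_\varepsilon(x)-x$ is non-decreasing on $[y,\infty)$, and $f_\varepsilon$ is locally semiconcave if $\sigma>0$.

The set $\{f_\varepsilon<V\}$ shrinks to $x_0$. The functions $V-f_\varepsilon$ have a common Lipschitz constant $K$, so
\[
|Nf_\varepsilon-NV|\le\int(Kz\wedge\varepsilon)\,\nu(\dif z)\to0 .
\]
As $\omega$ is lower semicontinuous, $\cG f_\varepsilon<0$ on $\{f_\varepsilon<V\}$ for small $\varepsilon$. Lemma~\ref{lem:compare} gives $f_\varepsilon=V$, which is false at $x_0$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:reg}]
(i) Let $\sigma>0$. Since $V$ is locally semiconcave, it suffices to exclude $V'(x_0-)>V'(x_0+)$. This cannot happen on $\cS$, where the $C^1$ function $g$ touches $V$ from below. Elsewhere, take $\varphi'(x_0)$ strictly between the two derivatives and $\varphi''(x_0)$ very negative. This contradicts Lemma~\ref{lem:bump}. So $V\in C^1$, and $m$ has no atoms. If $\sigma=0$, then $m$ has a density.

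We next prove an auxiliary claim. \emph{Let $x>y$, $x\notin\cS$, and suppose that $V$ has right derivative one at $x$. If $V(u)-u<V(x)-x$ for all $u\in[y,x)$, then $\Gamma(x)\ge0$.}

Fix a small $\delta>0$, and then a small $\varepsilon\in(0,\delta)$. The function $V(u)-(1+\varepsilon)u$ is larger at $x$ than at $x-\delta$, and its right derivative at $x$ is negative. So it has a local maximum at some $x_0\in(x-\delta,x+\delta)$. Lemma~\ref{lem:bump} gives $\Gamma(x_0)\ge-c\varepsilon$. Letting $\delta\to0$ proves the claim.

(ii) Let $x_0\notin\cS\cup\cD\cup\{y\}$, and let $V$ be differentiable at $x_0$. We show that \eqref{eq:bump} holds whenever $V-\varphi$ has a local maximum at $x_0$. The only case not covered by Lemma~\ref{lem:bump} is $x_0>y$ with $\varphi'(x_0)=V'(x_0)=1$. Then $\Gamma(x_0)\ge0$ by the claim. If $\sigma>0$, we also have $\varphi''(x_0)\ge0$, because $\varphi(u)-\varphi(x_0)\ge u-x_0$ just to the right of $x_0$. This gives \eqref{eq:bump}.

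Let $\sigma=0$. At each point of differentiability of $V$, there is a $C^1$ function $\varphi$ such that $V-\varphi$ has a local maximum there \citep[Section 10.1.2]{Evans}. Hence $\cG V\ge0$ almost everywhere off $\cS\cup\cD$, which proves (ii).

Let $\sigma>0$, and let $B$ be a compact interval disjoint from $\cS\cup\cD\cup\{y\}$. Let $\varphi_\varepsilon$ solve $\frac{\sigma^2}2\varphi''+c\varphi'=NV+\omega V-\varepsilon$ on $B$ and agree with $V$ at the ends. For $\varepsilon>0$, the function $V-\varphi_\varepsilon$ has no interior maximum. So $V\le\varphi_\varepsilon$, and hence $V\le\varphi_0$. On the other hand, $\cG V\le0$ makes $e^{2cx/\sigma^2}(V-\varphi_0)'$ non-increasing, so $V\ge\varphi_0$. Thus $\cG V=0$ inside $B$. Since $m(\{y\})=0$, this proves (ii).

(iii) Inside a dividend band, $\Gamma=\cG V\le0$. At a reflecting barrier $b>y$, the claim gives $\Gamma(b)=0$. Let $\sigma=0$, let $b=y\notin\cS$, and suppose $\Gamma(y)<0$. By (ii),
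\[
cV'(y-)=NV(y)+(r+q)V(y)\ge c-\Gamma(y)>c .
\]
So $V(u)-(1+\varepsilon)u$ has a local maximum at $y$ for all small $\varepsilon>0$. Lemma~\ref{lem:bump} gives $\Gamma(y)\ge-c\varepsilon$, a contradiction.

(iv) Let $b\in\cS$ be a barrier. Then $g(x)\le g(b)+x-b$ just to the right of $b$, so $g'(b)\le1$ and $\bar x\le b$. If $\bar x<b$, then
\[
g(b)-b\le g(\bar x)-\bar x\le V(\bar x)-\bar x<V(b)-b,
\]
which contradicts $b\in\cS$.

Finally, take $u\ge\bar x$ with $rV(u)\ge c$. Let $f$ equal $V$ on $(-\infty,u]$ and continue with slope one. Then $g^+\le f\le V$, and $\cG f\le c-rV(u)\le0$ on $(u,\infty)$. Lemma~\ref{lem:compare} gives $f=V$.
\end{proof}

\section{Attainment}\label{app:attain}

\begin{proof}[Proof of Theorem~\ref{thm:main}(iii)]
Let $U=X-D^*$. The process $D^*$ increases only when $U$ is at a barrier, so it is admissible. Each of its jumps moves the surplus within one dividend band. Before $\tau^*$, the process $U$ lies in the open set $\mathcal C=\R\setminus(\cS\cup\cD)$ or at a reflecting barrier. We show that \eqref{eq:Ito} holds for $f=V$ up to $\tau^*$, with its last three terms equal to zero. For the sum, vanishing is clear.

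Let $\sigma>0$. The function $V$ is $C^1$ and locally a difference of convex functions, so the Meyer--It\^o formula applies \citep[Chapter IV, Theorems 69 and 70]{Protter}. Its second-order term is $\frac12\int L^u_{t\wedge\tau^*}V''(\dif u)$. The local time $L^u$ is continuous in time and grows only when $U=u$. As $V''$ has no atoms, only $u\in\mathcal C$ contributes. On $\mathcal C$, the measure $V''$ has the density determined by $\cG V=0$. By the occupation density formula, $U$ spends zero time at the barriers and the drift term vanishes. The $\dif D^c$ term vanishes because $V'=1$ at the barriers.

Let $\sigma=0$. For a locally Lipschitz $V$ and a path $U$ of finite variation, $\dif V(U)=V'(U)\dif U^c+\Delta V(U)$ holds for any Borel version of $V'$ \citep[Proposition 3.92 and Theorem 3.99]{AFP}. By Proposition~\ref{prop:reg}(ii), we may choose $V'=(NV+\omega V)/c$ on $\mathcal C$ and at the reflecting barriers. The drift term then vanishes. At a reflecting barrier this version equals one, since $\Gamma=0$ there. So the $\dif D^c$ term vanishes too.

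In both cases,
\[
e^{-A_{t\wedge\tau^*}}V(U_{t\wedge\tau^*})+\int_{[0,t\wedge\tau^*]}e^{-A_s}\dif D^*_s
\]
is a non-negative local martingale starting at $V(x)$. It is bounded by $V(b)+\int_{[0,\infty)}e^{-A_s}\dif D^*_s$, whose mean is at most $V(b)+V(x)$. So it is a uniformly integrable martingale. Since $\cS$ is closed, $V(U_{\tau^*})=g(U_{\tau^*})$ on $\{\tau^*<\infty\}$. Letting $t\to\infty$ proves optimality.

Let $\cD=[b,\infty)$ with $b\notin\cS$. Then $D^*$ is continuous after time zero, hence predictable. An initial payment leaves the surplus outside $\cS$, so nothing is paid at $\tau^*$. The two payoff conventions therefore agree.
\end{proof}

\section{Brownian examples}\label{app:BM}

\begin{proof}[Proof of Proposition~\ref{prop:BM}]
Take $\nu=0$ and $\sigma^2=2$. Let $V^0$ be the value of dividends without liquidation. It does not depend on $g$, and $V^0(x)-x^+$ is bounded above. By Theorem~\ref{thm:main}(iii),
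\begin{equation}\label{eq:far}
\cS\subset(-\infty,u]\quad\Longrightarrow\quad g\le V\le g^+(u)+V^0 .
\end{equation}

(i) Let $c=1$ and $0<y<1/r<R$. Put $g(x)=2x$ for $x\le R$ and $g'(x)=2e^{R-x}$ for $x>R$. For large $q$ we have $s_1=1/\phi<y$, and $h_{s_1}=2\phi^{-1}e^{\phi y-1}I$ has slope at least $2$ above $y$ by \eqref{eq:Igrowth}. Theorem~\ref{thm:levels}(iv) gives $s_1\in\cS$. Since $\cG g=2(1-rx)>0$ on $(y,1/r)$, this interval is not contained in $\cS$. For large $R$, the inequality in \eqref{eq:far} with $u=1/r$ fails at $R$. So $\cS$ meets $(1/r,\infty)$ and is disconnected. By Theorem~\ref{thm:main}(i), it has exactly two components.

(ii) The function $-g_0''/g_0'$ fails to be non-decreasing. For small $\rho>0$, so does $k=(\rho-g_0'')/g_0'$. The function $k$ is positive and continuous, and it tends to $\infty$ at $\infty$. Choose $y$ with $k(y)>\min_{[y,\infty)}k=k(x_*)$. Choose $c>k(x_*)$ so close to $k(x_*)$ that
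\begin{equation}\label{eq:partial}
\int_y^xg_0'(z)\big(k(z)-c\big)\dif z\ge0\qquad\text{for all }x\ge y.
\end{equation}
This is possible because the integrand stays above a positive constant near $y$, while the integral of its negative part tends to zero as $c\downarrow k(x_*)$.

Put $g=\lambda(g_0-g_0(y)+\rho/r)$. On $(y,\infty)$,
\[
\cG g=\lambda\big[g_0'\cdot(c-k)-r(g_0-g_0(y))\big].
\]
Fix $r$ so small that this is positive at $x_*$. Then $\cS$ contains no neighbourhood of $x_*$. Fix $q$ so large that $s_1<y$. Neither choice depends on $\lambda$.

By \eqref{eq:partial} and integration by parts, $h_y(x)-g(x)=-\int_y^xW(x-z)\cG g(z)\dif z\ge0$ for $x>y$. On $[y,\infty)$, the function $h=h_y/\lambda$ does not depend on $\lambda$. It solves $h''+ch'=rh$ with $h(y)>0$ and $h'(y)>0$, so $h'\ge\min\{h'(y),rh(y)/c\}>0$. For large $\lambda$, Theorem~\ref{thm:levels}(iv) thus gives $y\in\cS$. For large $\lambda$, the inequality in \eqref{eq:far} with $u=x_*+1$ also fails at $u+1$. So $\cS$ meets $(x_*+1,\infty)$, and $\cS\cap[y,\infty)$ is disconnected.

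(iii) Let $\mathcal K$ be the compact set. Take $c=1$ and $b>b'>\max\mathcal K$, and put $d(x)=\operatorname{dist}(x,\R\setminus\mathcal K)$. On $[y,b]$ solve
\[
f''+f'-rf=-d,\qquad f(b)=1/r,\qquad f'(b)=1 .
\]
The function $\xi=f'-rf$ satisfies $\xi(b)=0$, $f''=-\xi-d$ and $(e^x\xi)'=-e^x(d+rf')$. Moving left from $b$, we obtain $\xi>0$, $f''<0$ and $f'>1$ on $[y,b)$. The function $f-1/r$ stays bounded as $r\downarrow0$, so $f(y)>0$ for small $r$. Since $f'(y)/f(y)>r>\Phi(r)$, there is $q>0$ with $\phi=f'(y)/f(y)$.

Extend $f$ by $f(y)e^{\phi(x-y)}$ below $y$, and with slope one above $b$. Then $f\in C^1(\R)$, $\cG f=-d$ below $b$, and $\cG f=-r(x-b)$ above $b$.

Take a smooth $\chi\ge0$ with zero set $\mathcal K$ that is constant near $y$ and near $b'$. Put $g=f-\varepsilon\chi$ on $[y,b']$. Extend $g$ by its tangent below $y$, and by $g'(x)=f'(x)e^{b'-x}$ above $b'$. For small $\varepsilon>0$, the function $g$ satisfies (B.1), and $g\le f$ with equality exactly on $\mathcal K$. So $f$ is a supersolution, and $V\le f$. The calculation in Appendix~\ref{app:attain}, applied to $f$, shows that $f$ is the payoff of reflecting at $b$ and liquidating on $\mathcal K$. Hence $V=f$ and $\cS=\mathcal K$.
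\end{proof}

\begin{thebibliography}{99}
\bibitem[Albrecher et al.(2011)]{AGS} Albrecher, H., Gerber, H.~U. and Shiu, E.~S.~W. (2011). The optimal dividend barrier in the Gamma--Omega model. \emph{European Actuarial Journal} 1, 43--55.

\bibitem[Ambrosio et al.(2000)]{AFP} Ambrosio, L., Fusco, N. and Pallara, D. (2000). \emph{Functions of Bounded Variation and Free Discontinuity Problems}. Oxford University Press.

\bibitem[Avanzi et al.(2026)]{AWZ} Avanzi, B., Wong, B. and Zhu, J. (2026). Balancing shareholder value and financial stability under a reduced-form liquidation model. arXiv:2606.28706.

\bibitem[Avram et al.(2015)]{APP} Avram, F., Palmowski, Z. and Pistorius, M.~R. (2015). On Gerber--Shiu functions and optimal dividend distribution for a L\'evy risk process in the presence of a penalty function. \emph{Annals of Applied Probability} 25, 1868--1935.

\bibitem[Azcue and Muler(2005)]{AM} Azcue, P. and Muler, N. (2005). Optimal reinsurance and dividend distribution policies in the Cram\'er--Lundberg model. \emph{Mathematical Finance} 15, 261--308.

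\bibitem[Bodnariu et al.(2026)]{BER} Bodnariu, A., Engler, N. and Rodosthenous, N. (2026). Outrunning the Omega clock: a singular control problem for dividend optimisation with ruin and time-in-distress default. arXiv:2601.21705.

\bibitem[Evans(2010)]{Evans} Evans, L.~C. (2010). \emph{Partial Differential Equations}, 2nd ed. American Mathematical Society.

\bibitem[Ishii(1987)]{I87} Ishii, H. (1987). Perron's method for Hamilton--Jacobi equations. \emph{Duke Mathematical Journal} 55, 369--384.

\bibitem[Karlin(1968)]{K68} Karlin, S. (1968). \emph{Total Positivity}, Vol.~I. Stanford University Press.

\bibitem[Kuznetsov et al.(2012)]{KKR} Kuznetsov, A., Kyprianou, A.~E. and Rivero, V. (2012). The theory of scale functions for spectrally negative L\'evy processes. In \emph{L\'evy Matters II}, 97--186. Springer.

\bibitem[Li and Palmowski(2018)]{LP} Li, B. and Palmowski, Z. (2018). Fluctuations of Omega-killed spectrally negative L\'evy processes. \emph{Stochastic Processes and their Applications} 128, 3273--3299.

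\bibitem[Lin and Yao(2019)]{LY} Lin, Y.-S. and Yao, Y.-C. (2019). One-sided solutions for optimal stopping problems with logconcave reward functions. \emph{Advances in Applied Probability} 51, 87--115.

\bibitem[Loeffen(2008)]{L08} Loeffen, R.~L. (2008). On optimality of the barrier strategy in de Finetti's dividend problem for spectrally negative L\'evy processes. \emph{Annals of Applied Probability} 18, 1669--1680.

\bibitem[Loeffen(2009)]{L09} Loeffen, R.~L. (2009). An optimal dividends problem with a terminal value for spectrally negative L\'evy processes with a completely monotone jump density. \emph{Journal of Applied Probability} 46, 85--98.

\bibitem[Loeffen and Renaud(2010)]{LR} Loeffen, R.~L. and Renaud, J.-F. (2010). De Finetti's optimal dividends problem with an affine penalty function at ruin. \emph{Insurance: Mathematics and Economics} 46, 98--108.

\bibitem[Mata and Renaud(2024)]{MR} Mata, D. and Renaud, J.-F. (2024). Optimality of a barrier strategy in a spectrally negative L\'evy model with a level-dependent intensity of bankruptcy. arXiv:2409.13849.

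\bibitem[Moreno-Franco et al.(2026)]{MPS} Moreno-Franco, H.~A., P\'erez, J.-L. and Sindeeva, I.~V. (2026). An optimal dividend problem with terminal value for the dual model under an exponential random horizon. arXiv:2612.36681.

\bibitem[Protter(2004)]{Protter} Protter, P.~E. (2004). \emph{Stochastic Integration and Differential Equations}, 2nd ed. Springer.

\bibitem[Renaud(2019)]{R19} Renaud, J.-F. (2019). De Finetti's control problem with Parisian ruin for spectrally negative L\'evy processes. \emph{Risks} 7, 73.

\bibitem[Rodosthenous and Zhang(2018)]{RZ} Rodosthenous, N. and Zhang, H. (2018). Beating the Omega clock: an optimal stopping problem with random time-horizon under spectrally negative L\'evy models. \emph{Annals of Applied Probability} 28, 2105--2140. Extended version: arXiv:1706.03724.

\bibitem[Xu et al.(2026)]{XLXP} Xu, R., Li, B., Xu, X. and Palmowski, Z. (2026). Optimal dividends and voluntary liquidation under Omega-type regulatory termination. arXiv:2611.11196.
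\end{thebibliography}

\end{document}
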